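# Net Turning of All-to-All Coupled Agents With Constant Attracting Gains Is of Order N in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far an agent can turn while $N$ planar agents align their headings under the all-to-all Kuramoto steering law with constant attracting gains. With equal gains, the net turning angle is less than $2\pi$. For $N\ge3$, we construct heterogeneous gains and initial headings for which the group synchronizes and one agent turns through nearly $(N-3/2)\pi$. For independent uniform initial headings, with probability tending to one, some choice of gains produces a net turn of at least $N/80$. Our main theorem is an upper bound of the same order. Over any time interval, the net turn of every agent is at most $C_*N$, where the constant $C_*$ does not depend on $N$, the gains or the initial headings.

## I. Introduction

A group of vehicles is synchronized when all its members move in the same direction. A standard way to reach this state is a steering law of Kuramoto type [2]. Jain and Ghose [1] gave each agent its own controller gain. They showed that, for attracting gains and initial headings in an open half-plane, the final direction is a weighted mean of the initial headings, with weights set by the gains. In that situation no heading leaves the initial sector.

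This paper removes the half-plane assumption and asks how many times an agent can turn around before the group settles. There are two reasons to ask. First, a vehicle that flies many loops on its way to a common heading behaves very differently from one that turns directly to it, and convergence theorems do not distinguish the two. Second, outside a half-plane the formula of [1] acquires integer corrections that count these turns. It is not evident that the integers stay bounded as the gains vary, even for fixed $N$.

We determine the order of the answer for all-to-all communication and constant attracting gains. Let $\mathcal T(N)$ be the supremum of the net turning angle over all agents, gains, initial headings and time intervals. We prove that
$$
(N-\tfrac32)\pi\le \mathcal T(N)\le C_*N,\qquad N\ge3, \tag{1}
$$
with an absolute constant $C_*$. Thus heterogeneity can produce about $N/2$ full turns, but no separation of the gains produces more than a constant multiple of $N$.

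The closest earlier results are those of [1] and the phase synchronization theorem for non-uniform Kuramoto oscillators in [3, Theorem V.10]. Both confine the phases to a half circle. For equal gains, the flow preserves the cyclic order of the headings, and its global structure is described in [4] and [5]. In [6], finiteness of the number of collisions between inertial oscillators is related to phase locking.

Since the system is a gradient flow, general bounds on trajectory length, such as [7] and [8], are also relevant. Here, however, the metric depends on the gains, and converting a length into a turning angle introduces the ratio of the extreme gains. The recent non-oscillation theorems [9], [10] show that a single gradient trajectory enters and leaves a definable set finitely often, but their main statements give no count. We know of no earlier bound on the turning angle for arbitrary initial headings that is independent of the gains.

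Two general ideas are borrowed. The lower bound uses the usual separation of time scales [12]. The upper bound measures errors against the distance of a monotone quantity from its exceptional values, in the spirit of [11].

Section II sets up the problem. Section III computes the turning angles for widely separated gains and proves the lower bounds. Section IV proves the upper bound, and Section V concludes.

## II. System Description and Problem Formulation

### A. System Model

Agent $k$ has position $r_k\in\mathbb C$ and heading $\theta_k$. As in [1],
$$
\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=-\frac{K_k}{N}\sum_{m=1}^N\sin(\theta_m-\theta_k), \tag{2}
$$
for $k=1,\dots,N$. The gains are constant and attracting, that is, $K_k<0$. Each $\theta_k$ is regarded as a continuous real-valued function, so that it records complete turns. Its initial value is $\theta_{k0}\in(-\pi,\pi]$.

### B. Notations

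Put $g_k=-K_k$ and $\ell_k=1/g_k$, and label the agents so that $g_1\le\dots\le g_N$. Write
$$
\sum_{k=1}^Ne^{i\theta_k}=Re^{i\Psi},\qquad s_k=\sin(\Psi-\theta_k),\qquad \alpha_j=\theta_{j+1}-\theta_j. \tag{3}
$$
For a compact interval $I$, its length is $|I|$, and $\Delta_If$ is the increment of $f$ over it. A function *sweeps* $[x_1,x_2]$ on $I$ if it starts at $x_1$, ends at $x_2$ and stays in $[x_1,x_2]$. For nonzero complex numbers, $\angle(v,w)$ is the principal argument of $w/v$.

### C. Background

We may disregard equilibria. Along any other solution, $R$ is positive and strictly increasing. From now on, time is the distance travelled by the centroid, whose speed is $R/N$, and a prime denotes differentiation in this time. Turning angles are unaffected, and (2) gives
$$
\theta_k'=g_ks_k,\qquad \sum_ks_k=0,\qquad R'=\sum_kg_ks_k^2>0. \tag{4}
$$
In particular $\sum_k\ell_k\theta_k$ is constant, which is the conservation law used in [1]. Hence the increments $\Delta_I\theta_k$ cannot all have the same strict sign, and
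$$
\max_k|\Delta_I\theta_k|\le\max_{k,m}|\Delta_I(\theta_k-\theta_m)|\le\sum_{j=1}^{N-1}|\Delta_I\alpha_j|. \tag{5}
$$

Define $D_k(I)=\int_Ig_ks_k^2\,dt$ and $D(I)=\sum_kD_k(I)=\Delta_IR\le N$. The Cauchy–Schwarz inequality gives
$$
|\Delta_I\theta_k|^2\le g_k|I|\,D_k(I). \tag{6}
$$

Equations (3) and (4) are invariant under rotation and reflection of the plane. If $R$ is allowed to be negative, they are also invariant under the *reversal* $(t,\Psi,R)\mapsto(-t,\Psi+\pi,-R)$. The lemmas of Section IV allow either sign of $R$, so all three symmetries are available in their proofs.

### D. Problem Description

We wish to estimate $\mathcal T(N)=\sup|\Delta_I\theta_k|$, where the supremum is over $k$, $I$, the gains and the initial headings.

*Remark II.1.* If the gains are equal, all headings solve the same scalar equation $\theta'=g\sin(\Psi(t)-\theta)$. By uniqueness, a difference $\theta_k-\theta_m$ never crosses $2\pi\mathbb Z$. Then (5) gives $|\Delta_I\theta_k|<2\pi$ for every $N$.

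## III. Turning Angles Under Separated Gains

When the gains are widely separated, the agents join a cluster one at a time, starting with the fastest. The cluster points along the sum of the velocities of the agents that have not yet joined. Let $Q_j=\sum_{k\le j}e^{i\theta_{k0}}$.

**Theorem III.1.** *Fix initial headings with $\operatorname{Im}(Q_{j-1}e^{-i\theta_{j0}})\ne0$ for $j=2,\dots,N$, and let $\Lambda=\min_jg_{j+1}/g_j$. For all sufficiently large $\Lambda$, the agents synchronize. As $\Lambda\to\infty$, the net turn $\theta_k(\infty)-\theta_{k0}$ tends to $\Theta_k$, where $\Theta_1=0$ and*
$$
\Theta_k=\angle(e^{i\theta_{k0}},Q_{k-1})+\sum_{j=2}^{k-1}\angle(Q_j,Q_{j-1}),\qquad k\ge2. \tag{7}
$$

*Proof.* For $j\ge2$, let $\vartheta_j$ solve
$$
\vartheta'=\frac{\operatorname{Im}(Q_{j-1}e^{-i\vartheta})}{|Q_{j-1}+e^{i\vartheta}|},\qquad \vartheta(0)=\theta_{j0}.
$$
Then $e^{i\vartheta_j}$ approaches the direction of $Q_{j-1}$ along the shorter arc. The vector $Q_{j-1}+e^{i\vartheta_j}$ grows in modulus and stays on one side of the line $\mathbb RQ_{j-1}$. So its argument changes in the limit by $\angle(Q_j,Q_{j-1})$. Fix a small $\beta>0$, and choose $T$ so that both arguments are within $\beta$ of their limits at time $T$, for every $j$.

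Divide the initial part of the motion into consecutive stages $j=N,\dots,2$ of lengths $T\ell_j$. As $\Lambda\to\infty$, agent $j$ moves by $o(1)$ before stage $j$. The agents $k<j$ move by $o(1)$ up to the end of that stage. Assume inductively that, at the start of stage $j$, all agents $k>j$ are within $2\beta$ of $\arg Q_j$.

During this stage, write $q=\sum_{k\le j}e^{i\theta_k}=|q|e^{i\xi}$. Let $y$ be the largest angular distance from $\xi$ to a heading $\theta_k$ with $k>j$, and let $y=0$ if $j=N$. As long as $|q|\ge|Q_j|/2$ and $y\le1$, the equation of an agent attaining this distance shows that the upper right derivative of $y$ is at most
$$
-\frac{g_{j+1}|Q_j|}{2N}\sin y+\frac{2Ng_j}{|Q_j|}.
$$
Hence $y\le3\beta$, and $y=o(1)$ after an initial time $o(\ell_j)$. The direction $\Psi$ is within $y$ of $\xi$. By Gronwall's inequality, $\theta_j$ converges uniformly to $\vartheta_j$ when the time within the stage is measured in units of $\ell_j$. In particular, the two provisional conditions hold throughout the stage for large $\Lambda$.

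At the end of the stage, all agents $k\ge j$ are within $2\beta$ of $\arg Q_{j-1}$, which continues the induction. Up to errors of $4\beta$, agent $j$ has turned by $\angle(e^{i\theta_{j0}},Q_{j-1})$, and each agent $k>j$ by $\angle(Q_j,Q_{j-1})$.

After stage 2, all headings lie in an arc of length $4\beta$. An arc of length less than $\pi$ is invariant, and agents within it synchronize [1], [3]. Adding the stages and letting $\beta\to0$ proves the theorem. ∎

**Corollary III.1.** *Let $N\ge3$ and $\zeta>0$. There are gains $K_k<0$ and initial headings for which the agents synchronize and*
$$
\theta_k(\infty)-\theta_{k0}>(k-\tfrac32)\pi-\zeta,\qquad k=3,\dots,N.
$$

*Proof.* For $0<\beta<\pi/6$, put $Q_1=1$ and $Q_2=2\sin\beta\,e^{-i(\pi/2-\beta)}$. Then $|Q_2-Q_1|=1$ and $0<|Q_2|<1$.

If $0<|Q_{j-1}|<1$, the unit circle centred at $Q_{j-1}$ encloses the origin. It therefore contains a point $Q_j$ with $\angle(Q_j,Q_{j-1})=\pi-\beta$. The triangle $0,Q_{j-1},Q_j$ is obtuse at $0$, so $0<|Q_j|<1$ and the construction continues.

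Take $\theta_{10}=0$ and $e^{i\theta_{j0}}=Q_j-Q_{j-1}$. For $j\ge3$ we have $\angle(e^{i\theta_{j0}},Q_{j-1})\in(\pi-\beta,\pi)$. By (7), $\Theta_k\to(k-3/2)\pi$ as $\beta\to0$. ∎

Special initial headings are not needed for linear growth, provided the gains may be chosen after the headings are known.

**Corollary III.2.** *Let the initial headings be independent and uniform. With probability tending to one as $N\to\infty$, there are gains $K_k<0$ for which the agents synchronize and some agent has net turn at least $N/80$.*

*Proof.* Let $m=\lfloor N/13\rfloor$. By the Glivenko–Cantelli theorem, with probability tending to one every arc of length $\pi/6$ contains at least $m$ headings. Almost surely, the hypothesis of Theorem III.1 holds for every ordering of the agents. We are free to choose the ordering, since we assign the gains.

Choose the first agent arbitrarily. For $2\le j\le m$, choose an unused agent for which $\angle(e^{i\theta_{j0}},Q_{j-1})$ lies in $[\pi/3,\pi/2]$ if $|Q_{j-1}|\le2$, and in $[2\pi/3,5\pi/6]$ otherwise. Order the remaining agents arbitrarily.

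For $2\le j\le m$, the cosine rule gives $1\le|Q_j|\le3$, and the sine rule then gives $\angle(Q_j,Q_{j-1})\ge1/6$. Hence $\Theta_m\ge m/6>N/80$ for large $N$. ∎

## IV. Bounded Turning Under Arbitrary Gains

We cut the motion into $O(N)$ intervals on which $R$ hardly changes. We first show that each $\alpha_j$ changes by $O(1)$ on each of them, which gives a bound $O(N^2)$. To gain the remaining factor of $N$, we show that on an interval longer than $\ell_j$, the angle $\alpha_j$ stays tied to one multiple of $\pi$. Between two such intervals that are close together, at most one of these multiples can change.

Throughout, $\gamma=10^{-3}$, and $\varepsilon>0$ is a sufficiently small absolute constant such that $1/\varepsilon$ is an even integer. The positive constants $c$ and $C$, and those in $O(\cdot)$, are absolute and do not depend on $\varepsilon$.

### A. Basic Estimates

**Lemma IV.1.** *For $k<m$ and any interval $I$,*
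$$
|\Delta_I(\theta_m-\theta_k)|\le C(E+\sqrt E),\qquad E=D_k+D_m+2\sqrt{(g_m/g_k)D_kD_m},
$$
*where $D_k=D_k(I)$ and $D_m=D_m(I)$.*

*Proof.* Put $x=\theta_m-\theta_k$. Then
$$
|\sin x|\,|x'|\le(|s_k|+|s_m|)(g_k|s_k|+g_m|s_m|),
$$
and the integral of the right side is at most $E$. The integral of $|\sin x|$ over an interval of length $y$ is at least $c\min(y,y^2)$. ∎

Fix $j<N$. Call the agents $k\le j$ *slow* and the others *fast*, and define
$$
q=\sum_{k\le j}e^{i\theta_k},\qquad qe^{-i\Psi}=a+ib,\qquad \phi=\theta_{j+1},
$$
$$
G=\sum_{k\le j}g_k,\qquad L=\sum_{k>j}\ell_k,\qquad h=\sqrt{GL}.
$$
By (4), $b=\sum_{k>j}s_k$. From (4) and the Cauchy–Schwarz inequality,
$$
b^2\le LR',\qquad \sum_{k>j}s_k^2\le LR',\qquad |q'|\le\min\bigl(G,\sqrt{GR'}\bigr). \tag{8}
$$
Also $R-a=\sum_{k>j}\cos(\Psi-\theta_k)$, and the $k$th term is within $s_k^2$ of $\pm1$. Hence
$$
\operatorname{dist}(R-a,\mathbb Z)\le LR'. \tag{9}
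$$
If $LR'\le\varepsilon$, then $e^{i\Psi}=\sigma e^{i\psi}$, where $\sigma$ is the sign of $\cos(\Psi-\phi)$ and $\psi=\phi+O(\sqrt\varepsilon)$. In that case
$$
\sigma\operatorname{Re}q=a\cos\psi-b\sin\psi. \tag{10}
$$

**Definition IV.1.** Let $\delta=\operatorname{dist}(R,\mathbb Z)$. A compact interval is *quiet* if, on it, $R$ stays between two consecutive multiples of $\varepsilon$. On a quiet interval, $\delta=\tau(R-n)$ for a fixed integer $n$ and a fixed sign $\tau$, called its *type*. A time is *good*, for the given $j$, if $LR'\le\frac12\min(\delta,\varepsilon)$.

Reversal changes the type. The good times form a closed set, on which $\delta>0$.

The next lemma finds, within any advance of $\phi$, a time at which the fast agents are nearly parallel to $\pm e^{i\Psi}$ and are being pulled forward by the slow agents.

**Lemma IV.2.** *There is an absolute constant $C_0$ with the following property. Let $I$ be quiet, and let $f$ be positive and continuous in its interior, with*
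$$
\Delta_I\phi>C_0\sqrt\varepsilon+\int_I\frac{R'}f\,dt.
$$
*Then $0<b\le\sqrt{LR'}<f$ at some interior time of $I$.*

*Proof.* Let $X=L^{-1}\sum_{m>j}\ell_m\theta_m$, so that $b=LX'$. Apply Lemma IV.1 to the pairs $(j+1,m)$ with $m>j+1$, and call the resulting quantities $E_m$. By the Cauchy–Schwarz inequality,
$$
\sum_m\frac{\ell_m}LE_m\le2\varepsilon+\frac{2\sqrt{\ell_{j+1}\varepsilon}}L\sum_m\sqrt{\ell_mD_m}\le4\varepsilon .
$$
Concavity of the square root now gives $|\Delta_IX-\Delta_I\phi|\le C_0\sqrt\varepsilon$.

Suppose there is no time as asserted. Whenever $b>0$, we then have $b\le\sqrt{LR'}\le LR'/f$. Hence $\Delta_IX\le\int_IR'/f\,dt$, contrary to the hypothesis. ∎

**Lemma IV.3.** *Let $I$ be quiet, of type $\tau$.*

*(i) At a good time, $|a|\ge\delta/2$. If also $|a|\le1/4$, then $\tau a\ge\delta/2$.*

*(ii) If no interior good time has $b>0$, then $\Delta_I\phi\le C\sqrt\varepsilon$.*

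*(iii) If no interior time is good, then $|\Delta_I\phi|\le C\sqrt\varepsilon$ and $\int_I|q'|\,dt\le C\sqrt\varepsilon\,h$.*

*Proof.* At a good time, (9) gives an integer $n'$ with $|R-a-n'|\le\frac12\min(\delta,\varepsilon)$. We have $|R-n'|\ge\delta$. If $|a|\le1/4$, then $|R-n'|<1/2$, so $n'=n$. This proves (i).

Take $f=\sqrt{\min(\delta,\varepsilon)/2}$, for which $\int_IR'/f\,dt\le3\sqrt\varepsilon$. Lemma IV.2 gives (ii) and, with reflection, the first part of (iii). At an interior time that is not good, $|q'|\le\sqrt{GR'}\le hR'/f$. This gives the second part. ∎

**Lemma IV.4.** *Let $I$ be quiet, with $|I|\le2\ell_j$ and $|\Delta_I\phi|\ge\gamma$.*

*(i) We have $h\le CD(I)$.*

*(ii) Suppose also that, throughout $I$, we have $\phi\in[\gamma,\pi-\gamma]$ and*
$$
\sum_{k\le j}g_k\sin^2\theta_k\le20\varepsilon G. \tag{11}
$$
*Then $|q|\le CD(I)$ and $|\operatorname{Re}q'|\le C\sqrt\varepsilon\,R'$ on $I$.*

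*Proof.* Write $D=D(I)$, and reflect if necessary so that $\Delta_I\phi\ge\gamma$. On two subintervals, $\phi$ sweeps the first and the last third of an interval of length $\gamma$. Lemma IV.2, with $f=6D/\gamma$, gives times $t_1,t_2$ in these subintervals at which $LR'\le CD^2$.

At both times $|s_{j+1}|\le C\varepsilon$, so
$$
|\sin(\Psi(t_1)-\Psi(t_2))|\ge c. \tag{12}
$$
By (6), each slow agent moves by at most $\sqrt{2\varepsilon}$ on $I$. Hence $s_k(t_1)^2+s_k(t_2)^2\ge c$ for $k\le j$, and
$$
cG\le R'(t_1)+R'(t_2)\le CD^2/L.
$$
This proves (i).

For (ii), use $|\sin\phi|\le|\sin\theta_k|+|s_k|+|s_{j+1}|$. Squaring and summing over $k\le j$ with weights $g_k$ gives
$$
G\sin^2\gamma\le3(20\varepsilon G+R'+h^2R').
$$
Since $h\le C\varepsilon$, it follows that $G\le CR'$. Therefore $|q'|\le CR'$, and
$$
|\operatorname{Re}q'|\le\sum_{k\le j}g_k|s_k\sin\theta_k|\le\sqrt{20\varepsilon GR'}\le C\sqrt\varepsilon\,R'.
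$$
In particular, $q$ varies by at most $CD$ on $I$. At $t_1$ and $t_2$ we have $|\operatorname{Im}(qe^{-i\Psi})|=|b|\le CD$. By (12), these two components control $q$, so $|q|\le CD$ on $I$. ∎

### B. Case 1: Short Intervals

**Lemma IV.5.** *If $I$ is quiet and $|I|\le\ell_j$, then $|\Delta_I\phi|\le C$.*

*Proof.* By reversal and reflection, we may assume that $I$ has type $+$ and that $\Delta_I\phi>1$. Let $t_0$ be its left endpoint, and put $u=R-R(t_0)\le\min(\delta,\varepsilon)$. Let $t_1$ be the first time at which $\phi=\phi(t_0)+1$. Lemma IV.4(i) gives $h\le Cu(t_1)$.

By Lemma IV.3(iii), we may assume that the last good time $t_2$ of $I$ exists and exceeds $t_1$. It then suffices to bound from above the increment of $\phi$ on $I'=[t_1,t_2]$. For $t\in I'$, comparison with the first good time $t'\ge t$ gives
$$
|q(t)|\ge u(t')/2-C\sqrt\varepsilon\,h\ge u(t)/4.
$$
Let $\xi$ be a continuous argument of $q$ on $I'$, and put $\rho=\sqrt{GR'}/|q|$ and $\eta=\sqrt{LR'}/u$. By (8),
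$$
|\xi'|\le\rho,\qquad|\sin(\xi-\Psi)|\le4\eta,\qquad\int_{I'}\rho\eta\,dt\le4h\int_{I'}\frac{R'}{u^2}\,dt\le C. \tag{13}
$$

*Step 1: the increment of $\xi$.* Write $\sum_{k\le j}g_ke^{2i\theta_k(t_0)}=\mu e^{2i\xi_0}$ with $\mu\ge0$, and let
$$
\Sigma=\{x:\ \cos2(x-\xi_0)\le0,\ \ \sin2(x-\xi_0)\le0\}.
$$
We claim that, whenever $\xi\in\Sigma$,
$$
\xi'\le C\bigl(\rho\eta+R'/\sqrt u\bigr). \tag{14}
$$
Fix a small absolute constant $\eta_0>0$. If $\eta\ge\eta_0$, the claim follows from (13).

Suppose $\eta<\eta_0$. Then the time is good, and $\Psi=\xi+O(\eta)$ modulo $\pi$. By (6), $|\theta_k-\theta_k(t_0)|\le\sqrt u$ for $k\le j$. Therefore
$$
R'\ge\sum_{k\le j}g_ks_k^2\ge\frac{G-\mu\cos2(\xi-\xi_0)}2-CG(\eta+\sqrt u)\ge\frac G4,
$$
so that $G\le2\sqrt{GR'}\le4R'$.

If $|q|>1/4$, then $\xi'\le\rho\le8R'$, which suffices. Otherwise $a>0$ by Lemma IV.3(i), so $\Psi=\xi+O(\eta)$ modulo $2\pi$. Then
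$$
|q|\,\xi'=\sum_{k\le j}g_ks_k\cos(\xi-\theta_k)\le\frac\mu2\sin2(\xi-\xi_0)+CG(\eta+\sqrt u).
$$
The first term on the right is nonpositive. Also $G\eta/|q|\le2\rho\eta$ and $G\sqrt u/|q|\le16R'/\sqrt u$. This proves (14).

By (13) and (14), $\int_{I'}\mathbf 1_\Sigma(\xi)\,\xi'\,dt\le C$. The set $\Sigma$ is $\pi$-periodic and fills a quarter of each period. Hence $\Delta_{I'}\xi\le C$.

*Step 2: the increment of $\phi-\xi$.* Suppose that, on $J\subset I'$, the function $\phi-\xi$ sweeps a translate of $[\pi/12,5\pi/12]$ by a multiple of $\pi$. At a good time in $J$ we have $|s_{j+1}|\le\sqrt\varepsilon$, and so
$$
2ab=|q|^2\sin2(\xi-\Psi)\le-|q|^2/4.
$$
This forces $|q|\le8|b|\le8\sqrt\varepsilon$. By Lemma IV.3(i), $a>0$, and consequently $b<0$.

Lemma IV.3(ii) now gives $\Delta_J\phi\le C\sqrt\varepsilon$. Thus $\int_J\rho\,dt\ge\pi/3-C\sqrt\varepsilon\ge1$. Throughout $J$,
$$
\tfrac14\le|\sin(\phi-\xi)|\le|s_{j+1}|+4\eta\le5\eta.
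$$
So each such sweep contributes at least $1/20$ to the integral in (13). There are therefore at most $C$ disjoint sweeps, and $\Delta_{I'}(\phi-\xi)\le C$. Adding the two steps proves the lemma. ∎

### C. Case 2: Long Intervals

**Definition IV.2.** For $1\le j\le N$, a *$j$-rest time* is a time at which $R'\le\varepsilon g_j$.

At a $j$-rest time, $s_k^2\le\varepsilon$ for all $k\ge j$. Every quiet interval of length $\ell_j$ contains a $j$-rest time, by the mean value theorem. For $j<N$, both $j$-rest times and good times are $(j+1)$-rest times.

Suppose the plane is rotated so that $\sin\Psi(t_0)=0$ at a $j$-rest time $t_0$. Then
$$
\sum_{k\le j}g_k\sin^2\theta_k(t)\le2\varepsilon g_j+2\sum_{k\le j}g_k|\theta_k(t)-\theta_k(t_0)|^2. \tag{15}
$$
In particular, (11) holds as long as every slow heading is within $3\sqrt\varepsilon$ of its value at $t_0$.

**Lemma IV.6.** *Let $j<N$, and let $t_0$ and $t$ lie in one quiet interval, with $|t-t_0|\le2\ell_j$. If $t_0$ is a $j$-rest time, then $|\phi(t)-\phi(t_0)|\le\pi-5\gamma$.*

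*Proof.* Rotate so that $\sin\Psi(t_0)=0$. Then $\phi(t_0)=O(\sqrt\varepsilon)$ modulo $\pi$. By (6) and (15), condition (11) holds between $t_0$ and $t$. This condition is preserved by reversal, reflection and rotation through $\pi$.

Suppose the assertion fails. Using these symmetries, we may assume that $\phi$ sweeps $[0.01,\pi-0.01]$ on a subinterval $I$ of type $+$. By Lemma IV.4(ii), $|q|\le C\varepsilon$ on $I$. Let $v$ be the increase of $R$ since the start of $I$, so that $v\le\min(\delta,\varepsilon)$.

Apply Lemma IV.2, with $f=v^{3/4}$, to a sweep of $[\pi-0.02,\pi-0.01]$. This is permitted because $\int R'/f\,dt\le4\varepsilon^{1/4}$. We obtain a time $t_2$ with $b>0$ and $LR'\le V^{3/2}$, where $V=v(t_2)>0$. Put $U=\delta(t_2)\ge V$.

Apply the lemma again, with $f=0.9V$, to a sweep of $[1/4,3/2]$ in $I$ that precedes $t_2$. This is permitted because $1/0.9<5/4$. We obtain a time $t_1$ with $0<b\le0.9V$ and $LR'\le V^{3/2}$.

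Since $|a|\le C\varepsilon$, estimate (9) gives $|a-\delta|\le V^{3/2}$ at both times. Now use (10). At $t_2$, the numbers $a$, $b$ and $\sin\psi$ are positive, and $\cos\psi\le-0.99$. At $t_1$, we have $\sin\psi>0$, $0\le\cos\psi\le0.98$ and $0\le\delta\le U$. Hence
$$
|\operatorname{Re}q(t_2)|\ge0.99U-V^{3/2},\qquad|\operatorname{Re}q(t_1)|\le0.98U+V^{3/2}.
$$
By Lemma IV.4(ii), $\operatorname{Re}q$ changes by at most $C\sqrt\varepsilon\,V$ between these times. Thus $0.01U\le C\sqrt\varepsilon\,U$, which is false for small $\varepsilon$. ∎

**Corollary IV.1.** *Let $J$ be quiet, with $|J|\ge\ell_j$.*

*(i) If $j<N$, there is an integer $\nu_j(J)$ such that $|\alpha_j-\pi\nu_j(J)|$ is at most $C\sqrt\varepsilon$ at every $j$-rest time in $J$, and at most $\pi-4\gamma$ throughout $J$.*

*(ii) If $|R|\ge1$ on $J$, then $\cos(\Psi-\theta_j)$ has the same sign $\sigma_j(J)$ at all $j$-rest times in $J$. For $j<N$, we have $\sigma_j(J)=(-1)^{\nu_j(J)}\sigma_{j+1}(J)$.*

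*Proof.* Every point of $J$ is within $\ell_j$ of a $j$-rest time in $J$. Any two such rest times are joined by a chain of them with steps at most $2\ell_j$. At each of them, $|\sin\alpha_j|\le2\sqrt\varepsilon$. Part (i) follows from Lemma IV.6 and (6).

For (ii), first let $j=N$, and rotate so that $\Psi=0$ at an $N$-rest time. On the part of $J$ within $2\ell_N$ of that time, (6) and (15) give $\sum_kg_k\sin^2\theta_k\le6\varepsilon g_N$. Hence
$$
|(R\cos\Psi)'|\le\sqrt{6\varepsilon g_NR'},
$$
and $R\cos\Psi$ stays within $4\varepsilon$ of its value at the rest time. Since $|R|\ge1$, it follows that $\cos\Psi\ge1-5\varepsilon$. Also, $\theta_N$ moves by at most $\sqrt{2\varepsilon}$. So the sign is the same at neighbouring times of a chain.

For $j<N$, use (i) and downward induction on $j$. ∎

### D. Passage Between Two Long Intervals

Let $J$ and $J'$ be quiet intervals with $|R|\ge1$ on both, where $J'$ starts a time $d\ge0$ after $J$ ends. Call an index $j<N$ *admissible* for this pair if
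$$
\ell_j\le\min(|J|,|J'|)\qquad\text{and}\qquad d\le\varepsilon\ell_{j+1}.
$$
The admissible indices are consecutive integers. Nothing is assumed about the change of $R$ between $J$ and $J'$.

**Lemma IV.7.** *The sum of $|\nu_j(J')-\nu_j(J)|$ over all admissible $j$ is at most one.*

*Proof.* For admissible $j$, each agent $k\le j+1$ moves by at most $\varepsilon$ between $J$ and $J'$. Corollary IV.1(i) therefore gives $|\nu_j(J')-\nu_j(J)|\le1$. Say that $j$ *slips* if equality holds.

Put $\chi_j=\sigma_j(J)\sigma_j(J')$. By Corollary IV.1(ii), $j$ slips exactly when $\chi_j=-\chi_{j+1}$. We shall prove that, at a slip,
$$
\chi_{j+1}=\begin{cases}-1,&\text{if }J,J'\text{ have types }(+,-),\\ +1,&\text{otherwise.}\end{cases} \tag{16}
$$
The right side does not depend on $j$. Two successive slipping indices $j<j'$ would give $\chi_{j+1}=\chi_{j'}=-\chi_{j'+1}$. So (16) implies the lemma.

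Fix a slipping index $j$. Choose $j$-rest times $t_0\in J$ and $t_0'\in J'$ within $\ell_j$ of the facing endpoints. By (6), every slow agent moves by at most $3\sqrt\varepsilon$ on $[t_0,t_0']$. After a rotation and a reflection, (11) holds on this interval, and
$$
\phi(t_0)=O(\sqrt\varepsilon),\qquad\phi(t_0')=\pi+O(\sqrt\varepsilon).
$$
By Lemma IV.6, $\phi\le\pi-4\gamma$ from $t_0$ to the start of $J'$. Likewise, $\phi\ge4\gamma$ from the end of $J$ to $t_0'$.

Let $I_-$ be the part of $J$ after the last time at which $\phi=\gamma$. Let $I_+$ be the part of $J'$ before the first time at which $\phi=\pi-\gamma$. Lemma IV.4 applies to both. In particular, $h\le C\varepsilon$, and $|q|\le C\varepsilon$ on both intervals. By Lemma IV.3(i), $\tau a\ge\delta/2$ at their good times, where $\tau$ is the type of the interval concerned.

At these good times, the sign $\sigma$ in (10) equals $\sigma_{j+1}(J)$ or $\sigma_{j+1}(J')$, respectively. Between $J$ and $J'$, the vector $q$ moves by at most $Gd\le\varepsilon h^2\le\varepsilon h$.

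*Case 1: $J$ has type $+$.* Let $t_-$ be the last good time of $I_-$, and $t_+$ the first good time of $I_+$. By Lemma IV.3(iii), these times exist. From $t_-$ to $t_+$, the same lemma shows that $\phi$ varies by $O(\sqrt\varepsilon)$ and $q$ varies by $O(\sqrt\varepsilon\,h)$. In particular, $\phi(t_-)\ge2\gamma$.

On the part of $I_-$ before $t_-$, the increase of $R$ is at most $\delta(t_-)\le2a(t_-)$. Lemma IV.4, applied to that part, gives $h+|q(t_-)|\le Ca(t_-)$. Moreover,
$$
e^{i\Psi(t_+)}=\chi_{j+1}e^{i\Psi(t_-)}+O(\sqrt\varepsilon).
$$
Since $a=\operatorname{Re}(qe^{-i\Psi})$, we obtain
$$
a(t_+)=\bigl(\chi_{j+1}+O(\sqrt\varepsilon)\bigr)a(t_-).
$$
Thus $\chi_{j+1}$ is the sign of $a(t_+)$, which is the type of $J'$. This agrees with (16).

*Case 2: the types are $(-,-)$.* Reversal turns the types into $(+,+)$ and preserves $\chi_{j+1}$. So $\chi_{j+1}=+1$ by Case 1.

*Case 3: the types are $(-,+)$.* Lemma IV.3(ii) gives good times $t_\pm\in I_\pm$ with $b>0$, such that $\phi(t_-)\in[\gamma,2\gamma]$ and $\phi(t_+)\in[\pi-2\gamma,\pi-\gamma]$. Write $\delta_\pm=\delta(t_\pm)$. At both times, $a\cos\psi$ and $-b\sin\psi$ are negative. Hence (10) gives
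$$
\sigma_{j+1}(J)\operatorname{Re}q(t_-)\le-\delta_-/4,\qquad\sigma_{j+1}(J')\operatorname{Re}q(t_+)\le-\delta_+/4.
$$
Because of the types, $R$ increases by at most $\delta_-$ on the part of $J$ after $t_-$, and by at most $\delta_+$ on the part of $J'$ before $t_+$. Lemma IV.4(i), applied to the first part, gives $h\le C\delta_-$. Together with Lemma IV.4(ii), this yields
$$
|\operatorname{Re}q(t_+)-\operatorname{Re}q(t_-)|\le C\sqrt\varepsilon\,(\delta_-+\delta_+).
$$
So $\operatorname{Re}q$ has the same sign at $t_-$ and $t_+$, and $\chi_{j+1}=+1$. This proves (16). ∎

### E. The Linear Bound

**Theorem IV.1.** *There is an absolute constant $C_*$ with the following property. For system (2) with any $N$, any constant gains $K_k<0$ and any initial headings, every time interval $I$ satisfies*
$$
\max_k|\Delta_I\theta_k|\le\sum_{j=1}^{N-1}|\Delta_I(\theta_{j+1}-\theta_j)|\le C_*N,
$$
*where the agents are labelled in order of increasing $|K_k|$.*

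*Proof.* The first inequality is (5). For the second, cut $I$ at the times when $R$ is a multiple of $\varepsilon$. This gives $M\le N/\varepsilon$ quiet pieces.

By Lemma IV.5, Corollary IV.1(i) and (6), each $\alpha_j$ changes by at most $C$ on each piece. At most $1/\varepsilon$ pieces have $R\le1$, and they contribute at most $CN/\varepsilon$. We may therefore assume that $R\ge1$ on $I$.

If $g_{j+1}\le2g_j$, Lemma IV.1 gives
$$
|\Delta_I\alpha_j|\le C\bigl(1+D_j(I)+D_{j+1}(I)\bigr).
$$
These indices contribute at most $CN$ in total. Call the remaining indices *wide*.

For a wide index $j$, call a piece $J$ *long* if $|J|\ge\ell_j$, and *short* otherwise. Give a short piece the weight $w_j(J)=\min(1,g_{j+1}|J|)$. By Lemma IV.5 and $|\theta_k'|\le g_k$, we have $|\Delta_J\alpha_j|\le Cw_j(J)$.

Fix a piece $J$, and list the wide indices for which it is short as $j_1>j_2>\cdots$. For $m\ge1$,
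$$
w_{j_{m+1}}(J)\le g_{j_m}|J|\le2^{1-m}.
$$
So the weights of $J$ add up to at most $3$, and all the weights together add up to at most $3M$.

For each wide $j$, Corollary IV.1(i) gives
$$
|\Delta_I\alpha_j|\le2\pi+C\sum_{J\text{ short}}w_j(J)+\pi\sum_{(J,J')}|\nu_j(J')-\nu_j(J)|, \tag{17}
$$
where the last sum is over the pairs of successive long pieces. We sum (17) over the wide indices. The first two terms contribute at most $2\pi N+CM$. The terms of the last sum are of two kinds.

Suppose first that $j$ is not admissible for $(J,J')$. Let $W$ be the total weight, for this $j$, of the pieces between $J$ and $J'$. Then $W\ge\min(1,g_{j+1}d)>\varepsilon$, and
$$
\pi|\nu_j(J')-\nu_j(J)|\le2\pi+CW\le CW/\varepsilon.
$$
All these terms together contribute at most $CM/\varepsilon$.

For the admissible terms, Lemma IV.7 bounds the total contribution of each pair $(J,J')$ by $\pi$. It remains to count the pairs that occur for at least one $j$. The pieces between $J$ and $J'$ are shorter than both. Thus one member of the pair is the nearest piece, on a given side of the other, that is at least as long as the other. There are at most $2M$ such pairs.

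The total is at most $CN/\varepsilon^2$. Since $\varepsilon$ is an absolute constant, the theorem follows. ∎

Theorem IV.1 and Corollary III.1 prove (1). The theorem also controls the corrections to the formula of [1] for the final direction.

**Corollary IV.2.** *Under the hypotheses of Theorem IV.1, suppose that the headings converge to a common direction $\theta_c$. Then, modulo $2\pi$,*
$$
\theta_c=\Bigl(\sum_{k=1}^N\frac{\theta_{k0}+2\pi n_k}{K_k}\Bigr)\Big/\Bigl(\sum_{k=1}^N\frac1{K_k}\Bigr),
$$
*where the integers $n_k$ satisfy $n_1=0$ and $\sum_j|n_{j+1}-n_j|\le\bigl(1+\frac{C_*}{2\pi}\bigr)N$. In particular, $(n_1,\dots,n_N)$ belongs to a set of $e^{O(N)}$ vectors that depends only on $N$.*

*Proof.* Define $n_k$ by $\theta_k(\infty)+2\pi n_k=\theta_1(\infty)$. The formula follows from the conservation of $\sum_k\ell_k\theta_k$. The bound follows from Theorem IV.1, because
$$
2\pi|n_{j+1}-n_j|=|\alpha_j(\infty)|\le2\pi+|\alpha_j(\infty)-\alpha_j(0)|.
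$$
Finally, there are $e^{O(N)}$ vectors in $\mathbb Z^{N-1}$ whose entries have absolute values summing to $O(N)$. ∎

*Remark IV.1.* The gains must be constant, even for $N=4$. To see this, place three headings near the cube roots of unity, with a small nonzero sum $q$. Switch on one gain at a time, and repeat the following round.

First let agent 4 align with $q$ to within $1^\circ$. One of the six directions $\pm ie^{i\theta_k}$, $k\le3$, lies between $10^\circ$ and $80^\circ$ ahead of $q$. Switching on the corresponding agent moves $q$ in that direction. Let it move a distance $|q|/100$.

Each round advances $\arg q$ by at least a fixed positive angle and multiplies $|q|$ by at most $1.01$. If $|q(0)|$ is small enough, the three headings stay near the cube roots for any prescribed number of rounds. So agent 4 can make arbitrarily many turns. By continuity, the gains that are switched off may be taken slightly negative instead of zero.

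## V. Conclusions

Under all-to-all communication with constant attracting gains, the worst-case net turning angle of an agent is of order $N$. With equal gains it is less than one full turn. Widely separated gains attain the linear order, also from random initial headings when the gains are chosen to suit them. The upper bound holds for all gain ratios and all initial headings.

The constant $C_*$ given by the proof is large, and the best constant remains open. The bound concerns net turning and does not estimate the total steering effort $\int|\dot\theta_k|\,dt$. The proof also uses all-to-all coupling through (4) and (9), so the corresponding question for limited communication is left open.
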